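# Limit theorems and condensation for the posterior Ewens–Pitman random partition in the large-θ regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ewens–Pitman random partition with parameters $\alpha\in[0,1)$ and $\theta=\lambda n$ is used as a prior for microclustering, because all its blocks are small. We study the posterior partition in a mixture model with a fixed continuous kernel, assuming that the empirical law of the likelihoods converges together with its second moment. We prove a law of large numbers for the block counts, with a limit determined by a nonlinear equation. The solution may have a singular part, and then a positive fraction of the observations leaves the blocks of bounded size. In the subcritical phase the largest block has logarithmic size. In the condensed phase, under a nondegeneracy condition, each atom of the singular part produces exactly one block of linear size. In both cases we prove a central limit theorem for the block counts. For Gaussian location mixtures in $\mathbb R^d$ with a Gaussian base measure, condensation is possible if and only if $d+2\alpha>2$. For these mixtures, and bounded data with a nondegenerate Kullback–Leibler projection, we also find the order of $\theta$ at which posterior microclustering sets in. It is $n^{\alpha+d/2}$, $n/\log n$ or $n$, according as $d+2\alpha$ is smaller than, equal to or larger than $2$.

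## 1 Introduction

For $\alpha\in[0,1)$ and $\theta>0$, the Ewens–Pitman model [18] gives to a partition $\{B_1,\dots,B_k\}$ of $\{1,\dots,n\}$ the probability
$$
\frac{(\theta)_{(k,\alpha)\uparrow}}{(\theta)_{n\uparrow}}\prod_{j=1}^k(1-\alpha)_{(|B_j|-1)\uparrow},\tag{1.1}
$$
where $(x)_{(k,a)\uparrow}=\prod_{0\le i<k}(x+ia)$ and $(x)_{k\uparrow}=(x)_{(k,1)\uparrow}$. Write $K_n$ for the number of blocks, $K_{r,n}$ for the number of blocks of size $r$, and $N_{(1)}\ge N_{(2)}\ge\cdots$ for the ranked block sizes. Put
$$
w_r=\frac{(1-\alpha)_{(r-1)\uparrow}}{r!},\qquad\text{so that}\qquad\sum_{r\ge1}rw_ry^{r-1}=(1-y)^{\alpha-1}.
$$
Convergence in probability and in law are denoted by $\stackrel{p}{\longrightarrow}$ and $\stackrel{w}{\longrightarrow}$.

For fixed $\theta$ the largest block has size of order $n$. For $\theta=\lambda n$, Beraha and Favaro [4] showed that $N_{(1)}/n\stackrel{p}{\longrightarrow}0$, which is known as the *microclustering property* [17], and that
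$$
\frac{K_{r,n}}n\stackrel{p}{\longrightarrow}w_r\lambda^{1-\alpha}(1+\lambda)^{\alpha-r}.\tag{1.2}
$$
Bercu, Contardi, Dolera and Favaro [5] then obtained a strong law of large numbers (LLN) and a joint central limit theorem (CLT) for $K_n$ and finitely many $K_{r,n}$.

These results concern the prior, whereas inference is based on the posterior. Let $\mathbb U$ be a compact metric space and $\nu$ a probability measure on it with full support. The case of $\mathbb R^d$ is included by adding a point at infinity. In a mixture model each block receives an independent parameter $u\sim\nu$, and its observations are drawn from a density $\mathsf k(\cdot,u)$. Given data $x_1,\dots,x_n$, suppose that the normalized likelihoods
$$
\ell_i(u)=\frac{\mathsf k(x_i,u)}{\int\mathsf k(x_i,v)\,\nu(dv)}
$$
are continuous on $\mathbb U$. The posterior law of the partition is
$$
\mathbb P_n[\{B_1,\dots,B_k\}]\ \propto\ (\theta)_{(k,\alpha)\uparrow}\prod_{j=1}^k\Big[(1-\alpha)_{(|B_j|-1)\uparrow}\int\prod_{i\in B_j}\ell_i\,d\nu\Big].\tag{1.3}
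$$
We determine what becomes of the LLN, the CLT and the microclustering property under (1.3).

### 1.1 Main results

The data are held fixed, and limits refer to $\mathbb P_n$ unless stated otherwise. We write $G(g)=\int g\,dG$, and $|G|$ for the total mass of $G$. Our basic assumption is the following.

**(A)** On the Banach space $\mathbb B=C(\mathbb U)$, the laws $F_n=n^{-1}\sum_{i\le n}\delta_{\ell_i}$ converge weakly to a law $F$, and $\int\|\ell\|^2dF_n\to\int\|\ell\|^2dF<\infty$.

This holds for almost every i.i.d. sample with $E\|\ell_1\|^2<\infty$, whether or not the model is correct. For a finite measure $G$ on $\mathbb U$, define
$$
Z[G](u)=\int\frac{\ell(u)}{G(\ell)}\,F(d\ell),\qquad\text{so that}\qquad G(Z[G])=1 .
$$
We call a measure $M$ an *equilibrium* if, for some $t>0$ and some measure $\sigma\ge0$,
$$
|M|=1+\lambda,\qquad z:=Z[M]\le1,\qquad M=t(1-z)^{\alpha-1}\nu+\sigma,\qquad\sigma(\{z<1\})=0.\tag{1.4}
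$$
By Lemma A.2 an equilibrium exists, and $z$, $t$ and $|\sigma|$ are unique. Put $M^\circ=M-\sigma$ and $\mathfrak m_r=tw_r\nu(z^r)$. Integrating $1-z$ and $z$ against $M$ gives
$$
t\,\nu((1-z)^\alpha)=\lambda,\qquad\sum_{r\ge1}r\,\mathfrak m_r=1-|\sigma|.\tag{1.5}
$$
In particular $\lambda\le t\le1+\lambda$ and $M\ge\lambda\nu$. For a bounded sequence $c=(c_r)_{r\ge1}$, let
$$
K_n(c)=\sum_rc_rK_{r,n},\qquad\mathfrak m(c)=\sum_rc_r\mathfrak m_r .
$$
The same objects computed from $F_n$ are denoted by $Z_n$, $M_n$, $z_n$, $t_n$, $\sigma_n$ and $\mathfrak m_n(c)$.

We call the model *subcritical* if $\max z<1$, and *condensed* if $\sigma\neq0$. The finer results in the condensed phase use a regularity condition.

**(R)** An open set $V\subset\mathbb U$ is identified with a bounded open subset of $\mathbb R^d$, on which $\nu$ has a continuous positive density $q$. Moreover:

- (A) holds when $\mathbb B$ is the space of continuous functions with bounded, uniformly continuous derivatives up to order two on $V$, normed by $\|\cdot\|_\infty+\|\cdot\|_{C^2(V)}$;
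- the set $\{z=1\}$ consists of $J\ge1$ points $u_1,\dots,u_J\in V$, and the matrices $A_j=-\nabla^2z(u_j)$ are positive definite;
- the maps $\ell\mapsto\ell(u_j)$ are linearly independent in $L^2(F)$, and the masses $\sigma_j=\sigma(\{u_j\})$ satisfy $\sigma_1\ge\dots\ge\sigma_J>0$.

Set $\gamma=\alpha+d/2$. Under (R), the finiteness of $M^\circ$ forces $\gamma>1$. In the subcritical case we put $J=0$.

**Theorem 1.1.** *Fix $\alpha\in[0,1)$ and $\lambda>0$, let $\theta=\lambda n$, and assume (A). The following statements hold as $n\to\infty$.*

*i) (LLN) For every bounded $c$ and $\varepsilon>0$ there is $\delta>0$ such that, for large $n$,*
$$
\mathbb P_n\big[|K_n(c)/n-\mathfrak m(c)|>\varepsilon\big]\le e^{-\delta n}.\tag{1.6}
$$

*ii) (Largest blocks) If $\sigma=0$, then $N_{(1)}/n\stackrel{p}{\longrightarrow}0$. In the subcritical case,*
$$
\frac{N_{(1)}}{\log n}\stackrel{p}{\longrightarrow}\frac1{\log(1/\max z)}.\tag{1.7}
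$$
*Under (R),*
$$
\frac1n\big(N_{(1)},\dots,N_{(J)},N_{(J+1)}\big)\stackrel{p}{\longrightarrow}(\sigma_1,\dots,\sigma_J,0).\tag{1.8}
$$

*iii) (CLT) In the subcritical case, and also under (R), every convergent sequence $c$ satisfies*
$$
\frac{K_n(c)-n\,\mathfrak m_n(c)}{\sqrt n}\stackrel{w}{\longrightarrow}\mathcal N(0,\mathfrak v(c)),\tag{1.9}
$$
*where $\mathfrak v$ is given by (1.11).*

*iv) (Stable fluctuations) Assume (R), $\gamma<2$, and that the $\sigma_j$ are distinct. Let $\sigma_{j,n}$ be the mass of the $j$-th largest atom of $\sigma_n$. Then*
$$
n^{-1/\gamma}\big(n\sigma_{j,n}-N_{(j)}\big)_{j\le J}\stackrel{w}{\longrightarrow}(\Xi_j)_{j\le J},\tag{1.10}
$$
*where the $\Xi_j$ are the independent $\gamma$-stable variables defined by (1.12).*

By (1.5) and (1.6), the fraction of observations in blocks of size larger than $R$ tends to $|\sigma|$ as $n\to\infty$ and then $R\to\infty$. Thus, under (A) alone, the size of the block of a uniformly chosen observation is tight if and only if $\sigma=0$. By the Cramér–Wold device, (1.9) contains the joint CLT for $K_n$ and any finite number of the $K_{r,n}$.

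The proof writes the posterior as an exponentially tilted Poisson process, weighted by a factor that is at most one. The equilibrium selects the tilt for which this factor has subexponential cost. The giant blocks are then identified by comparing two nearby atoms with a single atom at their barycentre.

The limit laws are as follows. For $f\in L^2(F)$, let
$$
\bar f(u)=\frac1{z(u)}\int f(\ell)\,\frac{\ell(u)}{M(\ell)}\,F(d\ell),
$$
with $\bar f=0$ where $z=0$. Then
$$
\begin{aligned}
\mathfrak v(c)=\inf_f\Big\{&\sum_{r\ge1}tw_r\,\nu\big(z^r(c_r-r\bar f)^2\big)+\big[F(f^2)-M(z\bar f^2)\big]\\
&+\frac\alpha\lambda\big(\mathfrak m(c)-F(f)\big)^2+\sum_{j\le J}\sigma_j\nabla\bar f(u_j)^TA_j^{-1}\nabla\bar f(u_j)\Big\},
\end{aligned}\tag{1.11}
$$
where the infimum is over those $f$ with $\bar f(u_j)=0$ for all $j\le J$. The square bracket is nonnegative by the Cauchy–Schwarz inequality. Hence $\sqrt{\mathfrak v}$ is a seminorm, and the choice $f=0$ shows that it is continuous for $\|c\|_\infty$. The stable variables satisfy
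$$
\log Ee^{iy\Xi_j}=\frac{t(2\pi)^{d/2}q(u_j)}{\Gamma(1-\alpha)\sqrt{\det A_j}}\int_0^\infty(e^{iys}-1-iys)\,s^{-1-\gamma}ds.\tag{1.12}
$$

*Remark.* If $\ell_i\equiv1$, then (1.3) is the prior and $z=1/(1+\lambda)$. We recover (1.2) and the asymptotic normality stated in [5], with
$$
\mathfrak v(c)=\sum_r\mathfrak m_rc_r^2+\frac\alpha\lambda\mathfrak m(c)^2-\frac\lambda{1+\lambda}\Big(\sum_rr\mathfrak m_rc_r+\frac\alpha\lambda\mathfrak m(c)\Big)^2 .
$$
This differs from the covariance printed in [5]. For example, for $\alpha=0$ and $c\equiv1$ it equals $\lambda\log(1+1/\lambda)-\lambda/(1+\lambda)$. The representation of $K_n$ as a sum of independent Bernoulli variables confirms this value, while the printed one lacks the factor $\lambda$.

Two situations are always subcritical. The first is a finite $\mathbb U$, as in the entity resolution model of [4] with a fixed number of categorical attributes, because (1.4) forces $\nu(\{z=1\})=0$. The second is that of data distributed as the prior predictive, for which $z\equiv1/(1+\lambda)$.

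We next consider the *Gaussian model*. Here $\mathsf k(x,u)=\varphi(x-u)$, where $\varphi$ is the standard normal density on $\mathbb R^d$, and $\nu=\mathcal N(0,\beta^2I)$ with $\beta>1$. The data are i.i.d. with law $P_0$, and the statements hold for almost every sample. Write $f_G(x)=\int\varphi(x-u)G(du)$.

We say that a compactly supported $P_0$ has the *nondegenerate projection* $G^*=\sum_{j\le J}\pi_j\delta_{u_j^*}$, a probability measure with $\pi_1\ge\dots\ge\pi_J>0$, if the following hold:

- the function $z^*(u)=\int\varphi(x-u)f_{G^*}(x)^{-1}P_0(dx)$ is at most $1$, with equality exactly at the $u_j^*$;
- its Hessian is negative definite at these points;
- the functions $\varphi(\cdot-u_j^*)$ are linearly independent in $L^2(P_0)$.

The inequality $z^*\le1$ says that $f_{G^*}$ is the Kullback–Leibler projection of $P_0$ on the mixtures. Every law supported in a ball of radius less than $1$ is an example with $J=1$. The uniform law on $\{x,-x\}$ with $|x|>1$ is an example with $J=2$.

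**Theorem 1.2 (Critical dimension).** *Consider the Gaussian model with $\theta=\lambda n$.*

*i) If $d+2\alpha\le2$ and $\int e^{|x|^2/(1+\beta^2)}P_0(dx)<\infty$, then the model is subcritical for every $\lambda>0$.*

*ii) Let $d+2\alpha>2$. Suppose that $P_0$ is compactly supported with a nondegenerate projection $G^*$, or that $P_0=\mathcal N(u_1^*,I)$, in which case put $G^*=\delta_{u_1^*}$. For fixed $\beta$, the model is subcritical for large $\lambda$ and satisfies (R) for small $\lambda$. For every fixed $\lambda$, it satisfies (R) for large $\beta$. In these last two regimes $\sigma$ has as many atoms as $G^*$, and it converges weakly to $G^*$ as $\lambda\to0$ or $\beta\to\infty$.*

Above the critical dimension, a vague base measure therefore puts nearly all such data into finitely many blocks, however large $\lambda$ is.

Our last result lets $\theta=\theta_n$ grow at any rate. Under the prior, $\theta_n\to\infty$ suffices for microclustering, since two given items share a block with probability $(1-\alpha)/(1+\theta_n)$. The posterior threshold is
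$$
\theta_n^*=\frac n{\sum_{r\le n}r^{-\gamma}}\asymp\begin{cases}n^{\alpha+d/2}&\text{if }d+2\alpha<2,\\ n/\log n&\text{if }d+2\alpha=2,\\ n&\text{if }d+2\alpha>2.\end{cases}
$$

**Theorem 1.3 (Threshold for posterior microclustering).** *Consider the Gaussian model with $\theta=\theta_n\ge1$ and compactly supported $P_0$.*

*i) If $\theta_n/\theta_n^*\to\infty$, then $N_{(1)}/n\stackrel{p}{\longrightarrow}0$.*

*ii) If $\theta_n/\theta_n^*\to0$ and $P_0$ has a nondegenerate projection, then $N_{(j)}/n\stackrel{p}{\longrightarrow}\pi_j$ for every $j\le J$.*

### 1.2 Related work

For the prior with $\theta=\lambda n$, the number of blocks was studied by Feng [10], Tsukuda [21] and Contardi, Dolera and Favaro [7], before the results of [4, 5] recalled above. Ascolani, Beraha and Favaro [3] treat the prior when $\theta$ is a smaller power of $n$. For the posterior with fixed $\theta$, Miller and Harrison [16] proved inconsistency for the number of components. Ascolani [2] showed that a Dirichlet process mixture fitted to a finite mixture has one large cluster per component and logarithmically many others. We are not aware of earlier limit theorems for the posterior partition with $\theta$ proportional to $n$.

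When all the $\ell_i$ coincide, (1.3) is an exchangeable Gibbs partition. For models of that kind, which include the ideal Bose gas, condensation into one giant component and stable fluctuations are known; see Armendáriz and Loulakis [1], Ercolani, Jansen and Ueltschi [9] and Stufler [20]. With general data the weight of a block depends on its members, and the function $z$, which plays the role of the trap, must itself be determined. The form of (1.4) for $\alpha=0$ recalls Kingman's mutation–selection equilibrium [12], and $Z[G]$ is the gradient function of nonparametric maximum likelihood [14].

Our Poisson construction is based on Pitman and Yor [19, Proposition 21] and on the posterior calculus of James, Lijoi and Prünster [11]. Comparisons between a partition and its splittings appear in [16, 22].

### 1.3 Organization of the paper

Theorem 1.1 is proved in Section 2, and Theorems 1.2 and 1.3 in Section 3. The Appendix treats the equilibrium and proves two technical lemmas.

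## 2 Proof of Theorem 1.1

The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line.

### 2.1 Poisson construction of the posterior partition

Let $\rho(ds)=s^{-1-\alpha}e^{-s}ds/\Gamma(1-\alpha)$, so that $\int s^r\rho(ds)=r!\,w_r$. Under a reference law $\mathbb P$, let $\tau=\theta$ if $\alpha=0$, and let $\tau/\alpha$ be $\mathrm{Gamma}(\theta/\alpha)$ otherwise. In both cases $\mathbb E\tau^k=(\theta)_{(k,\alpha)\uparrow}$. Given $\tau$, let $\eta=\sum_k\delta_{(s_k,v_k)}$ be a Poisson process with intensity $\tau\rho\otimes\nu$. Put
$$
\mu=\sum_ks_k\delta_{v_k},\qquad\mathcal L(\mu)=\prod_{i\le n}\mu(\ell_i).
$$

Now draw $(\tau,\eta)$ from the law proportional to $\mathcal L(\mu)\,d\mathbb P$. Attach each $i\le n$ independently to the point $k$ with probability $p_{ik}=s_k\ell_i(v_k)/\mu(\ell_i)$, and let $N_k$ be the number of items attached to $k$. This defines a partition $\Pi$.

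We use the Mecke formula [13, Theorem 4.4]. For a Poisson process $\eta$ with intensity $\Lambda$, it states that the expected sum of $g(y_1,\dots,y_m,\eta)\ge0$ over $m$-tuples of distinct points is $\int Eg(y_1,\dots,y_m,\eta+\sum_j\delta_{y_j})\,d\Lambda^{\otimes m}$. Consequently the joint law of $\tau$, $\Pi$, the occupied points $(s_B,v_B)$ and the process $\eta_0$ of unoccupied points is proportional to
$$
\mathbb P(d\tau,d\eta_0)\prod_{B\in\Pi}\Big[\tau\,s_B^{|B|}\rho(ds_B)\prod_{i\in B}\ell_i(v_B)\,\nu(dv_B)\Big].\tag{2.1}
$$
Thus $\Pi$ has law (1.3), and we write $\mathbb P_n$ for the whole joint law.

Given $(\tau,\Pi)$, the $s_B$ are independent $\mathrm{Gamma}(|B|-\alpha)$ variables, and $\eta_0$ is an independent Poisson process with intensity $\tau\rho\otimes\nu$. For $\alpha>0$, given $\Pi$, the variable $\tau/\alpha$ is $\mathrm{Gamma}(\theta/\alpha+K_n)$. It follows that, given $\Pi$, the occupied and unoccupied masses are independent Gamma variables with shapes $n-\alpha K_n$ and $\theta+\alpha K_n$. Hence
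$$
|\mu|\sim\mathrm{Gamma}(\theta+n)\quad\text{under }\mathbb P_n.\tag{2.2}
$$

Take now $\theta=\lambda n$. With $\psi(y)=y-1-\log y\ge0$, define
$$
Y_i=\frac{\mu(\ell_i)}{nM_n(\ell_i)},\qquad R_n=\sum_i\psi(Y_i),\qquad D_n=\sum_i|Y_i-1| .
$$
Since $\sum_iY_i=\mu(z_n)$, we have the exact identity
$$
\mathcal L(\mu)=e^{-n}\mathcal L(nM_n)\,e^{\mu(z_n)-R_n}.\tag{2.3}
$$
Let $\mathbb Q_n$ be the law proportional to $e^{\mu(z_n)}d\mathbb P$. Then $d\mathbb P_n\propto e^{-R_n}d\mathbb Q_n$.

To describe $\mathbb Q_n$, note that $\mathbb E[e^{\mu(z_n)}\mid\tau]=\exp(\tau\sum_rw_r\nu(z_n^r))$ and $\alpha\sum_rw_ry^r=1-(1-y)^\alpha$. By (1.5), under $\mathbb Q_n$ the variable $\tau$ has a Gamma law with mean $nt_n$ and variance $n\alpha t_n^2/\lambda$, degenerate if $\alpha=0$. Given $\tau$, the process $\eta$ is Poisson with intensity $(\tau/t_n)\Lambda_n$, where
$$
\Lambda_n(ds,dv)=t_ne^{sz_n(v)}\rho(ds)\nu(dv),\qquad\int s\,\Lambda_n(ds,\cdot)=M_n^\circ .
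$$
Define $\Lambda$ in the same way from $t$ and $z$.

### 2.2 Two preliminary lemmas

The first lemma relates the partition to the point process. Set $c_0=0$ and $\hat c(y)=\sum_rc_re^{-y}y^r/r!$. If $\|c\|_\infty\le1$, then $|\hat c(y)|\le\min(1,y)$. Moreover $\Lambda_n(\hat c(sz_n))=\mathfrak m_n(c)$.

**Lemma 2.1.** *For every point $k$,*
$$
\big|\mathbb E_n[N_k\mid\eta]-s_kz_n(v_k)\big|\le D_n,\qquad\mathrm{Var}(N_k\mid\eta)\le n,\qquad\psi(1+D_n/n)\le R_n/n.\tag{2.4}
$$
*If $\|c\|_\infty\le1$, then for $x>0$,*
$$
\mathbb P_n\Big[\big|K_n(c)-\eta(\hat c(sz_n))\big|>x+2D_n+\frac{C|\mu|}{\sqrt n}\ \Big|\ \eta\Big]\le2e^{-x^2/(8n)}.\tag{2.5}
$$

*Proof.* Put $\tilde p_{ik}=p_{ik}Y_i$. Then $\sum_i\tilde p_{ik}=s_kz_n(v_k)$ and $\sum_{i,k}|p_{ik}-\tilde p_{ik}|=D_n$. Since $N_k$ is a sum of independent Bernoulli variables, the first two bounds follow. The third follows from $\psi(y)\ge\psi(1+|y-1|)$ and Jensen's inequality.

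The total variation distance between $\mathrm{Bernoulli}(p)$ and $\mathrm{Poisson}(\tilde p)$ is at most $|p-\tilde p|+\tilde p^2$. The distance between the conditional law of $N_k$ and $\mathrm{Poisson}(s_kz_n(v_k))$ is therefore at most
$$
\sum_i|p_{ik}-\tilde p_{ik}|+\min\Big(1,\sum_i\tilde p_{ik}^2\Big).
$$
By (A) and $M_n(\ell_i)\ge\lambda$, we have $\sum_i\tilde p_{ik}^2\le Cs_k^2/n$, so the minimum is at most $Cs_k/\sqrt n$. Summing over $k$ gives
$$
\big|\mathbb E_n[K_n(c)\mid\eta]-\eta(\hat c(sz_n))\big|\le2D_n+C|\mu|/\sqrt n .
$$
Moving one item changes $K_n(c)$ by at most $4$, so the bounded differences inequality [15] gives (2.5). ∎

The second lemma shows that the factor $e^{-R_n}$ has subexponential cost. Let $\mu^S$ be the part of $\mu$ formed by the points with $s_k\le S$, and let $M^S=\int_0^Ss\,\Lambda(ds,\cdot)$. Note that $M^S\uparrow M^\circ$ as $S\to\infty$.

**Lemma 2.2.** *Assume (A).*

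*i) There is $\kappa_0>0$ such that the event $\mathcal E_n=\{\mu^1(\ell_i)\ge\kappa_0n\text{ for all }i\le n\}$ has probability tending to one under both $\mathbb Q_n$ and $\mathbb P_n$.*

*ii) We have $\mathbb E_{\mathbb Q_n}e^{-R_n}=e^{-o(n)}$.*

The proof is in Appendix A.2.

### 2.3 Proof of the LLN (1.6)

By Lemma 2.2, $\mathbb P_n\le e^{o(n)}\mathbb Q_n$ and $\mathbb P_n[R_n>\varepsilon n]\le e^{-\varepsilon n+o(n)}$.

Let $|g_n(s,v)|\le C\min(1,s)$. Since $\Lambda_n(s)\le1+\lambda$, Chernoff bounds for Gamma variables and Poisson integrals show that $|\tau/n-t_n|$ and $|\eta(g_n)/n-\Lambda_n(g_n)|$ exceed $\varepsilon$ with exponentially small $\mathbb Q_n$-probability. The same then holds under $\mathbb P_n$.

Take $g_n=\hat c(sz_n)$. By (2.2), (2.4) and (2.5), we obtain (1.6) with $\mathfrak m_n(c)$ in place of $\mathfrak m(c)$. Finally $\mathfrak m_n(c)\to\mathfrak m(c)$, because the terms converge by Lemma A.2 and the tails are uniformly small by (1.5). This proves (1.6).

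If $\sigma=0$, the bound $N_{(1)}\le R+n-\sum_{r\le R}rK_{r,n}$ gives $N_{(1)}/n\stackrel{p}{\longrightarrow}0$. The argument has also shown that, for every $S$,
$$
\tau/n\stackrel{p}{\longrightarrow}t,\qquad\mu^S/n\stackrel{p}{\longrightarrow}M^S,\qquad|\mu|/n\stackrel{p}{\longrightarrow}1+\lambda,\qquad D_n/n\stackrel{p}{\longrightarrow}0,\tag{2.6}
$$
where measures carry the weak topology.

### 2.4 Proof of the limit (1.8)

To *merge* two points $(s,v)$ and $(s',v')$ is to replace them by one point of mass $y=s+s'$ at $\bar v=(sv+s'v')/y$. The next lemma holds for every $\theta>0$.

**Lemma 2.3.** *Let $U\subset V$ be a closed ball and let $S\ge0$. Let $T$ be the sum, and $s^*$ the maximum, of the masses $s_k>S$ with $v_k\in U$. Let $\mathcal G$ be an event on which $\tau\le\bar\tau$ and $|\mu|\le\bar s$. Suppose that on $\mathcal G$, every measure $\tilde\mu$ obtained by merging two of these points satisfies $\mathcal L(\tilde\mu)>0$ and $\nabla^2Z_n[\tilde\mu/n]\preceq-\kappa I$ on $U$. Then*
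$$
\mathbb E_n\big[T(T-s^*)\mathbf 1_{\mathcal G}\big]\le C\,\bar\tau\,(\theta+n)\int_S^{\bar s}s^{-\alpha}(1+s)^{-d/2}ds .
$$

*Proof.* Consider two such points with $s\le s'$, and put $\zeta=Z_n[\tilde\mu/n]$. The inequality $\log x\le x-1$ and the strong concavity of $\zeta$ give, on $\mathcal G$,
$$
\log\frac{\mathcal L(\mu)}{\mathcal L(\tilde\mu)}\le s\zeta(v)+s'\zeta(v')-y\zeta(\bar v)\le-\frac\kappa2\,\frac{ss'}y|v-v'|^2\le-\frac\kappa4\,s|v-v'|^2 .
$$
The quantity $T(T-s^*)$ is at most twice the sum of $ss'$ over all such pairs. Apply the Mecke formula under $\mathbb P$ to this sum multiplied by $\mathcal L(\mu)\mathbf 1_{\mathcal G}$, and insert the last bound.

Change variables from $(s,s',v,v')$ to $(s,y,\bar v,v-v')$; the Jacobian is one. Since $s'\ge y/2$, the densities satisfy
$$
ss'\rho(s)\rho(s')q(v)q(v')\le Cs^{-\alpha}\,y\rho(y)q(\bar v).
$$
The integral of $e^{-\kappa s|v-v'|^2/4}$ over the bounded range of $v-v'$ is at most $C(1+s)^{-d/2}$. Bounding one of the two factors $\tau$ by $\bar\tau$, we obtain
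$$
\mathbb E\big[\mathcal L(\mu)T(T-s^*)\mathbf 1_{\mathcal G}\big]\le C\bar\tau\int_S^{\bar s}\frac{s^{-\alpha}\,ds}{(1+s)^{d/2}}\ \mathbb E\Big[\tau\iint y\,\mathcal L(\mu+y\delta_{\bar v})\,\rho(dy)\nu(d\bar v)\Big].
$$
By the Mecke formula and (2.2), the last expectation equals $\mathbb E[|\mu|\mathcal L(\mu)]=(\theta+n)\,\mathbb E\mathcal L(\mu)$. ∎

Assume (R). We first show that $\mu/n\stackrel{p}{\longrightarrow}M$. Passing to subsequences, we may suppose that (2.6) holds almost surely for all integers $S$. Any limit point $G$ of $\mu/n$ then satisfies $|G|=1+\lambda$ and $G\ge M^\circ$. By Lemmas A.1 and A.2, it also satisfies $G(\ell)=M(\ell)$ for $F$-almost every $\ell$. Hence $G(z)=1$, and so $G(1-z)=\lambda=M^\circ(1-z)$. Thus $G-M^\circ$ is carried by $\{z=1\}$, and linear independence gives $G=M$.

By Lemma A.1 there are disjoint closed balls $U_j$ centred at the $u_j$, and a neighbourhood $\mathcal O$ of $M$, with the following property. For large $n$, we have $\nabla^2Z_n[G]\preceq-\kappa I$ on each $U_j$ whenever $G\in\mathcal O$ and $\min_iG(\ell_i)\ge\kappa_0$. After shrinking the balls, a merger inside $U_j$ leaves $\mu/n$ in $\mathcal O$, provided $\mu/n$ is close enough to $M$. For $S\ge1$, a merger does not affect $\mathcal E_n$.

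Lemma 2.3 therefore applies to $U=U_j$, with $\bar\tau=\bar s=(2+\lambda)n$ and an event $\mathcal G$ of probability tending to one. It gives
$$
\mathbb E_n\big[T(T-s^*)\mathbf 1_{\mathcal G}\big]\le Cn^2S^{1-\gamma},
$$
with $C$ independent of $S$. Moreover $T/n\stackrel{p}{\longrightarrow}(M-M^S)(U_j)$, and this limit decreases to $\sigma_j>0$ as $S\to\infty$. Since $\gamma>1$, the heaviest point $(s_j^*,v_j^*)$ over $U_j$ satisfies $s_j^*/n\stackrel{p}{\longrightarrow}\sigma_j$.

As $\mu/n\stackrel{p}{\longrightarrow}M$, we have $v_j^*\stackrel{p}{\longrightarrow}u_j$. As $|M-M^S|\downarrow|\sigma|$, the largest mass among the remaining points is $o_p(n)$. By (2.4), the block attached to $(s_j^*,v_j^*)$ has size $n\sigma_j+o_p(n)$. These $J$ blocks exhaust the fraction $|\sigma|$ missing from (1.5), so by (1.6) the largest of the other blocks has size $o_p(n)$. This proves (1.8).

### 2.5 Proof of the CLT (1.9) and of the stable limit (1.10)

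We treat (R) and the subcritical case together. In the latter, all sums and products over $j$ are empty.

#### 2.5.1 Fluctuations under the tilted law

By Lemma A.2, $z_n\to z$ in $\mathbb B$ and $M_n\to M$. For large $n$, the function $z_n$ therefore has a unique maximizer $u_{j,n}$ in $U_j$, and $u_{j,n}\to u_j$. Moreover $1-z_n\ge\kappa|u-u_{j,n}|^2$ on $U_j$, and $1-z_n\ge\kappa$ outside the balls. Since $\gamma>1$ under (R), uniform integrability gives
$$
(1-z_n)^{\alpha-1}\to(1-z)^{\alpha-1}\quad\text{in }L^1(\nu).\tag{2.7}
$$
Consequently $\sigma_n=\sum_j\sigma_{j,n}\delta_{u_{j,n}}$ with $\sigma_{j,n}\to\sigma_j$. In particular $z_n(u_{j,n})=1$ for large $n$.

For $g\in\mathbb B$ put $g^{[n]}=g-\sum_jg(u_{j,n})\mathbf 1_{U_j}$, so that $|g^{[n]}|\le C\|g\|\sqrt{1-z_n}$. Let $h(s)$ be a finite linear combination of indicators $\mathbf 1_{\{s>b\}}$ with $b>0$. Put $c_r^h=Eh(\Gamma_r)$, where $\Gamma_r\sim\mathrm{Gamma}(r-\alpha)$. Define
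$$
\xi_n(g)=\frac{(\mu-nM_n^\circ)(g^{[n]})}{\sqrt n},\qquad L_n=\frac{\eta(h)-\tau\rho(h)-n\mathfrak m_n(c^h)}{\sqrt n},\qquad\Xi_{j,n}=\frac{(\mu-nM_n^\circ)(U_j)}{n^{1/\gamma}} .
$$

As in Appendix A.1, realize $F_n$ and $F$ as the laws of maps $\ell^{(n)}$ and $\ell^{(\infty)}$ on $[0,1]$, and let $\mathbb H=L^2[0,1]$. Then
$$
e_n=\frac{\ell^{(n)}}{M_n(\ell^{(n)})}\longrightarrow e=\frac{\ell^{(\infty)}}{M(\ell^{(\infty)})}\quad\text{in }L^2([0,1];\mathbb B).
$$

**Lemma 2.4.** *Under $\mathbb Q_n$ the following hold.*

*i) In probability, $\tau/n\to t$, $\mu/n\to M^\circ$ and $\max_ks_k/n\to0$.*

*ii) The pair $(L_n,\xi_n(e_n))$ converges in law in $\mathbb R\times\mathbb H$ to a centred Gaussian pair $(L,\xi)$. If $f\in\mathbb H$ and $g=\int_0^1fe$ vanishes at all the $u_j$, then*
$$
\mathrm{Var}(L-\langle f,\xi\rangle)=\Lambda\big((h-sg)^2\big)+\frac\alpha\lambda\big(\mathfrak m(c^h)-M(g)\big)^2.\tag{2.8}
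$$

*iii) Under (R) with $\gamma<2$, jointly with ii), $(\Xi_{j,n})_j$ converges in law to $(\Xi_j)_j$, which is independent of $(L,\xi)$.*

The proof is in Appendix A.3.

#### 2.5.2 Transfer to the posterior

Under (R), let $\mathcal D_n$ be the event that $\tau$ and $|\mu|$ are at most $(2+\lambda)n$, and that exactly $J$ points have mass at least $n\sigma_J/2$, one over each $U_j$. Section 2.4 gives $\mathbb P_n[\mathcal D_n]\to1$. If $J=0$, let $\mathcal D_n$ be the whole space.

Remove these $J$ points to obtain $\eta'$ and $\mu'$. In this subsection $\xi_n$, $L_n$ and $\Xi_{j,n}$ are computed from $\eta'$, which changes $L_n$ only by $O(n^{-1/2})$. Introduce the coordinates
$$
a_j=\frac{s_j^*+\mu'(U_j)-nM_n(U_j)}{\sqrt n},\qquad b_j=\sqrt n\,(v_j^*-u_{j,n}).
$$
By the Mecke formula, the law of $(\tau,\eta',a,b)$ under $\mathbb P_n[\,\cdot\mid\mathcal D_n]$ is proportional to $\Phi_n\,d\mathbb Q_n\,da\,db$, where
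$$
\Phi_n=\mathbf 1_{\mathcal D_n}e^{-R_n}\prod_j\frac\tau n\Big(\frac{s_j^*}n\Big)^{-1-\alpha}q(v_j^*)\,e^{-s_j^*(1-z_n(v_j^*))}.
$$
The element of $\mathbb H$ that takes the values $\sqrt n(Y_i-1)$ is
$$
W_n=\frac{\mu(e_n)-n}{\sqrt n}=\xi_n(e_n)+\sum_ja_je_n(u_{j,n})+\sum_j\frac{s_j^*}{\sqrt n}\big(e_n(v_j^*)-e_n(u_{j,n})\big).
$$

By Skorokhod's representation, realize the laws $\mathbb Q_n$ on one space so that the limits in Lemma 2.4 are almost sure. For fixed $(a,b)$ we then have $s_j^*/n\to\sigma_j$, the event $\mathcal D_n$ eventually holds, and
$$
W_n\to W=\xi+\sum_ja_je(u_j)+\sum_j\sigma_j\,b_j\cdot\nabla e(u_j)\quad\text{in }\mathbb H .
$$
The functions $W_n^2$ are thus uniformly integrable on $[0,1]$. Each of their values is taken on a set of measure at least $1/n$, so $\max_i|Y_i-1|\to0$. Hence $R_n\to\frac12\|W\|^2$, and
$$
\Phi_n\to\Phi=C\exp\Big(-\frac12\|W\|^2-\frac12\sum_j\sigma_jb_j^TA_jb_j\Big).
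$$

We claim that this convergence also holds in $L^1$. Fix $(\tau,\eta',b)$. The set of $a$ for which $\mathcal D_n$ holds is compact and convex. On this set the Hessian of $R_n$ in $a$ is
$$
\Big(\int\frac{\ell(v_j^*)\ell(v_k^*)}{(\mu(\ell)/n)^2}\,dF_n\Big)_{j,k}\succeq\frac1{(2+\lambda)^2}\Big(\int\frac{\ell(v_j^*)\ell(v_k^*)}{\|\ell\|_\infty^2}\,dF_n\Big)_{j,k}\succeq2\kappa I .
$$
The last bound follows from linear independence, provided the balls were chosen small enough and $n$ is large. If $a_n^*$ minimizes $R_n$ on this set, then $R_n\ge\kappa|a-a_n^*|^2$, and therefore
$$
\Phi_n\le C\exp\big(-\kappa|a-a_n^*|^2-\kappa|b|^2\big).
$$
For each $b$, the sequence $a_n^*$ is almost surely bounded, because $R_n$ converges at $a=0$. Dominated convergence, first in $a$ and then in the remaining variables, proves the claim.

The claim has two consequences.

**(a)** The law of $(\tau,\eta')$ under $\mathbb P_n[\,\cdot\mid\mathcal D_n]$ is at most $C\,\mathbb Q_n$. Under $\mathbb P_n$, the variables $a$, $b$ and $D_n/\sqrt n\le\|W_n\|$ are tight, and $\max_i|Y_i-1|\stackrel{p}{\longrightarrow}0$.

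**(b)** Under $\mathbb P_n$, the limit laws of $L_n$ and, if $\gamma<2$, of $(\Xi_{j,n})_j$ are those of Lemma 2.4 weighted by $\iint\Phi\,da\,db$.

By (2.4) and (a), the $j$-th giant block has size
$$
s_j^*+O_p(\sqrt n)=n\sigma_{j,n}-n^{1/\gamma}\Xi_{j,n}+O_p(\sqrt n).
$$
The weight in (b) is independent of $(\Xi_j)_j$, so (1.10) follows.

It remains to identify the weighted law of $L$. Let $\mathsf P$ be the orthogonal projection on $\mathbb H_0=\{e(u_1),\dots,e(u_J)\}^\perp$. Regard the $b_j$ as independent $\mathcal N(0,(\sigma_jA_j)^{-1})$ vectors. After integration in $a$, the weight is proportional to $e^{-\|X\|^2/2}$, where
$$
X=\mathsf P\Big(\xi+\sum_j\sigma_jb_j\cdot\nabla e(u_j)\Big).
$$
Under this weight $L$ is centred Gaussian, with variance
$$
\inf_{f\in\mathbb H_0}\big\{\mathrm{Var}(L-\langle f,X\rangle)+\|f\|^2\big\}.\tag{2.9}
$$
Indeed, after diagonalizing the covariance of $X$, this reduces to the identity $\inf_f\{(l-xf)^2+f^2\}=l^2/(1+x^2)$.

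By taking conditional expectations, we may restrict (2.9) to functions $f$ of $\ell^{(\infty)}$. Then $g=z\bar f$ and $M(g)=F(f)$, and $f\in\mathbb H_0$ means that $\bar f(u_j)=0$ for all $j$. The $b_j$ contribute the last sum in (1.11). Expanding $e^{sz}$ in powers of $z$ gives
$$
\Lambda\big((h-sg)^2\big)=v_h+\sum_rtw_r\,\nu\big(z^r(c_r^h-r\bar f)^2\big)-M(z\bar f^2),
$$
where $v_h=t\rho(h^2)+\sum_r\mathfrak m_r\mathrm{Var}\,h(\Gamma_r)$. By (2.8), we conclude that under $\mathbb P_n$,
$$
L_n\stackrel{w}{\longrightarrow}\mathcal N\big(0,\,v_h+\mathfrak v(c^h)\big).\tag{2.10}
$$

#### 2.5.3 Completing the proof

Let $X_n(c)$ be the left side of (1.9). With $L_n$ computed from $\eta$,
$$
L_n-X_n(c^h)=\frac1{\sqrt n}\Big[\sum_{B\in\Pi}\big(h(s_B)-c_{|B|}^h\big)+\eta_0(h)-\tau\rho(h)\Big].
$$
By (2.1), given $(\tau,\Pi)$, the bracket is a sum of independent bounded centred variables and a compensated Poisson sum with bounded jumps. By (1.6) and (2.6), its conditional variance divided by $n$ tends to $v_h$ in probability. Therefore
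$$
\mathbb E_ne^{iyL_n}=e^{-y^2v_h/2}\,\mathbb E_ne^{iyX_n(c^h)}+o(1),
$$
and (2.10) gives (1.9) for $c=c^h$.

The sequences $c^h$ are dense among convergent sequences. To see this, suppose that a functional $c\mapsto y_\infty\lim c+\sum_ry_rc_r$, with $\sum_r|y_r|<\infty$, annihilates them. Indicators of bounded intervals give $\sum_ry_rs^{r-1}/\Gamma(r-\alpha)\equiv0$, so all the $y_r$ vanish. The choice $h=\mathbf 1_{\{s>1\}}$ then gives $y_\infty=0$.

Finally, $X_n(c)$ is tight uniformly over $\|c\|_\infty\le1$. Indeed, under $\mathbb Q_n$ the variable $\eta(\hat c(sz_n))$ has mean $n\mathfrak m_n(c)$ and variance at most $Cn$. The $J$ removed points change it by at most $J$, so (a) and (2.5) give the tightness. Since $X_n$ is linear and $\mathfrak v$ is continuous, (1.9) extends to every convergent $c$.

### 2.6 Proof of the limit (1.7)

Let $\bar z=\max z<1$. By (a), $\mathbb P_n\le C\,\mathbb Q_n$ and $\max_i|Y_i-1|\stackrel{p}{\longrightarrow}0$.

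For the upper bound, take $1<y<y'<1/\bar z$. With probability tending to one,
$$
\mathbb E_n\Big[\sum_k(y^{N_k}-1)\ \Big|\ \eta\Big]\le\eta\big(e^{(y'-1)sz_n}-1\big).
$$
The right side has $\mathbb Q_n$-mean at most $nt_n\sum_rw_r(y'\max z_n)^r=O(n)$. Thus $y^{N_{(1)}}=O_p(n)$, and we let $y\uparrow1/\bar z$.

For the lower bound, take $0<y<y'<\bar z$ and $r=\lceil b\log n\rceil$, with $0<b<1/\log(1/y)$. Consider the points in $[r,r+1]\times\{z>y'\}$. With probability tending to one, their number is at least $\kappa nr^{-2}e^{-r(1-y)}$, a quantity that diverges because $e^{y-1}\ge y$. With probability tending to one, each of them also satisfies $\sum_ip_{ik}\ge ry$ and $\sum_ip_{ik}^2\le Cr^2/n$. Poisson approximation then gives
$$
\mathbb P_n[N_k\ge r\mid\eta]\ge e^{-ry}\frac{(ry)^r}{r!}-\frac{Cr^2}n\ge\kappa r^{-1/2}y^re^{r(1-y)} .
$$
The sum of these probabilities is at least $\kappa ny^rr^{-3}$, which tends to infinity.

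Occupancy numbers of independently placed items are negatively associated [8]. Hence the conditional probability that all these $N_k$ are below $r$ is at most $\prod_k\mathbb P_n[N_k<r\mid\eta]$, which tends to zero. Letting $b\uparrow1/\log(1/y)$ and $y\uparrow\bar z$ proves (1.7), and completes the proof of Theorem 1.1. ∎

## 3 Proofs of Theorems 1.2 and 1.3

Here $\mathbb U=\mathbb R^d\cup\{\infty\}$, and all likelihoods vanish at infinity. For any ball $V$, the norm in (R) of the likelihood of $x$ is at most $Ce^{|x|^2/(2+2\beta^2)}$. Thus (A) holds almost surely with that norm in all the cases considered.

### 3.1 Proof of Theorem 1.2

If $z(u_0)=1$, then $u_0\in\mathbb R^d$ is a maximum of the smooth function $z$, and so $1-z\le C|u-u_0|^2$ near $u_0$. The finiteness of $\nu((1-z)^{\alpha-1})$ then forces $d+2\alpha>2$. This proves i). Subcriticality for large $\lambda$ follows from $z\le\lambda^{-1}\int\|\ell\|_\infty dF$.

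Now let $\lambda\to0$ with $\beta$ fixed, or $\beta\to\infty$ with $\lambda$ fixed. Let $G$ be a vague limit point of $M$ on $\mathbb R^d$. Since $M-\lambda\nu$ is a probability measure and $\lambda\nu\to0$ vaguely, we have $|G|\le1$. Fatou's lemma and $z\le1$ give the first of the inequalities
$$
\int\frac{f_{G^*}}{f_G}\,dP_0\le1,\qquad\int\frac{f_G}{f_{G^*}}\,dP_0=G(z^*)\le1,\tag{3.1}
$$
where $z^*\equiv1$ for Gaussian $P_0$. As $y+1/y>2$ for $y\ne1$, it follows that $f_G=f_{G^*}$ $P_0$-almost everywhere.

For Gaussian $P_0$ this gives $G=G^*$. For compactly supported $P_0$ it gives $G(z^*)=1$, so $G$ is carried by the $u_j^*$, and $G=G^*$ by linear independence. Hence $M\to G^*$ vaguely.

The quantity $\delta=t\beta^{-d}$ stays bounded, and $tq\asymp\delta$ on bounded sets. We claim that there are fixed closed balls $U_j$ centred at the $u_j^*$ such that, eventually,
$$
1-z(u)\ge\kappa\delta\,|u-\hat u_j|^2\quad\text{on }U_j,\tag{3.2}
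$$
where $\hat u_j$ maximizes $z$ on $U_j$.

If $P_0$ is compactly supported, then $z\to z^*$ uniformly on $\mathbb R^d$ together with two derivatives. This proves (3.2). It also shows that $\{z=1\}$ has at most one point in each $U_j$, with negative definite Hessian there, and no point elsewhere.

Suppose that $P_0=\mathcal N(u_1^*,I)$. Let $\Sigma(x)\succ0$ be the covariance matrix of the probability measure $\varphi(x-v)M(dv)/f_M(x)$, and consider the probability density
$$
p_u(x)=\frac{\varphi(x-u)\,\varphi(x-u_1^*)}{f_M(x)\,z(u)} .
$$
Differentiation gives $-\nabla_x^2\log p_u=I+\Sigma(x)$ and $\nabla^2\log z(u)=\mathrm{Cov}(p_u)-I$. By the Brascamp–Lieb inequality [6, Theorem 4.1], the covariance of a density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$ is at most the mean of $(\nabla^2\Psi)^{-1}$. Therefore
$$
\nabla^2\log z(u)\preceq-\int\big[I-(I+\Sigma(x))^{-1}\big]\,p_u(x)\,dx\prec0 .
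$$
So $\{z=1\}$ has at most one point, and the Hessian of $z$ is negative definite there.

Let $U_1$ be the unit ball centred at $u_1^*$. Since $f_M\le C$, $M\ge t\nu$ and $z\le1$, we have $\Sigma(x)\succeq\kappa\delta I$ and $p_u(x)\ge\kappa$ for $x,u\in U_1$. Thus $\nabla^2\log z\preceq-\kappa\delta I$ on $U_1$, which proves (3.2).

In both cases, (3.2) shows that the ball of small radius $\varepsilon$ around $u_j^*$ has $M^\circ$-mass at most $C\delta^\alpha\varepsilon^{d+2\alpha-2}$. Since $M\to G^*$ vaguely and $|\sigma|\le1$, it follows that $\sigma\to G^*$ weakly. In particular $\{z=1\}$ eventually has exactly $J$ points, each of positive mass. Linear independence persists by continuity of the Gram matrix, so (R) holds. ∎

### 3.2 Proof of Theorem 1.3

*Part i).* For a block $B$ of size $r$, put $x_B=\sum_{i\in B}x_i$. Up to a product of factors depending on single observations, its marginal likelihood is
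$$
m(B)=(1+r\beta^2)^{-d/2}\exp\frac{|x_B|^2}{2(r+\beta^{-2})}\asymp r^{-d/2}\exp\frac{|x_B|^2}{2r},
$$
where the comparison is uniform because the data are bounded. The function $|x|^2/r$ is subadditive in $(x,r)$. Hence $m(A)\,m(B\setminus A)\ge\kappa|A|^{-d/2}m(B)$ for every nonempty proper subset $A$ of $B$.

Sum $|A||A'|$ over ordered pairs of distinct blocks, and compare each partition with the one in which $A$ and $A'$ are united. By (1.3),
$$
n^2\ge\mathbb E_n\sum_{A\ne A'}|A||A'|\ge\kappa\theta_n\,\mathbb E_n\sum_{B\in\Pi}\ \sum_{r<|B|}r(|B|-r)\frac{w_rw_{|B|-r}}{w_{|B|}}\,r^{-d/2}.
$$
The sequence $rw_r$ is nonincreasing and at least $\kappa r^{-\alpha}$. Therefore
$$
n^2\ge\kappa\theta_n\,\mathbb E_n\Big[N_{(1)}\sum_{r<N_{(1)}}r^{-\gamma}\Big].
$$
For large $n$ this gives $\mathbb P_n[N_{(1)}>\varepsilon n]\le C_\varepsilon\theta_n^*/\theta_n$, which proves i).

*Part ii).* Here $\theta_n=o(n)$. Let $M_n$ now be a maximizer of $\mathcal L$ among probability measures, and put $z_n=Z_n[M_n]$. The first-order conditions give $z_n\le1$, with equality on the support of $M_n$. This support lies in the convex hull of the data, since projecting on the hull increases every likelihood.

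Every limit point of $M_n$ thus satisfies (3.1), so $M_n\to G^*$ and $z_n\to z^*$ uniformly with two derivatives. For large $n$, it follows that $M_n=\sum_j\pi_{j,n}\delta_{u_{j,n}}$ has exactly $J$ atoms, and that
$$
1-z_n(u)\ge\kappa\min\big(1,\min_j|u-u_{j,n}|^2\big).\tag{3.3}
$$
Define $Y_i$, $R_n$ and $D_n$ from this $M_n$. The relations (2.2), (2.3) and (2.4) remain valid.

With $\mathbb P$-probability at least $n^{-C}e^{-n}$, there is for each $j$ a point with mass in $[n\pi_{j,n},n\pi_{j,n}+1]$ and location within $1/n$ of $u_{j,n}$. On this event $\mathcal L(\mu)\ge\kappa\mathcal L(nM_n)$. Hence (2.3) gives
$$
d\mathbb P_n\le n^Ce^{\mu(z_n)-R_n}\,d\mathbb P .
$$

For small $\varepsilon>0$, the expectation $\mathbb Ee^{\mu(z_n)+\varepsilon\tau}$ equals $[\nu((1-z_n)^\alpha)-\alpha\varepsilon]^{-\theta_n/\alpha}$ if $\alpha>0$, and $\exp(\theta_n[\varepsilon-\nu(\log(1-z_n))])$ if $\alpha=0$. By (3.3), both are at most $e^{C\theta_n}$. By Markov's inequality, with $\mathbb P_n$-probability tending to one, $R_n$ and $\tau$ are at most
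$$
\bar\tau=C(\theta_n+\log n)=o(\theta_n^*).
$$

In particular $D_n/n\stackrel{p}{\longrightarrow}0$, while $|\mu|/n\stackrel{p}{\longrightarrow}1$. Limit points of $\mu/n$ therefore satisfy (3.1), and so $\mu/n\stackrel{p}{\longrightarrow}G^*$. Because the data are bounded, $\min_iG(\ell_i)$ is bounded below for $G$ near $G^*$.

As in Section 2.4, Lemma 2.3 now applies to a small ball around $u_j^*$, this time with $S=0$ and $\bar s=2n$. It gives
$$
\mathbb E_n\big[T(T-s^*)\mathbf 1_{\mathcal G}\big]\le C\bar\tau\,n\sum_{r\le n}r^{-\gamma}=o(n^2).
$$
Since $T/n\stackrel{p}{\longrightarrow}\pi_j$, the heaviest point over this ball has mass $n\pi_j+o_p(n)$, and its location tends to $u_j^*$. By (2.4), its block has size $n\pi_j+o_p(n)$. As $\sum_j\pi_j=1$, these are the $J$ largest blocks. ∎

## Appendix

### A.1 The equilibrium

By (A) and Skorokhod's representation, there are maps $\ell^{(n)},\ell^{(\infty)}:[0,1]\to\mathbb B$, with laws $F_n$ and $F$, such that $\ell^{(n)}\to\ell^{(\infty)}$ almost everywhere and in $L^2([0,1];\mathbb B)$.

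**Lemma A.1.** *If $G_n\to G$ weakly, then $G_n(\ell^{(n)})\to G(\ell^{(\infty)})$ in $L^2[0,1]$. If also $G_n(\ell^{(n)})\ge\kappa$, then $\ell^{(n)}/G_n(\ell^{(n)})\to\ell^{(\infty)}/G(\ell^{(\infty)})$ in $L^2([0,1];\mathbb B)$, and $Z_n[G_n]\to Z[G]$ in $\mathbb B$. The same holds along subsequences, and with $F$ in place of $F_n$.*

*Proof.* The first two convergences hold almost everywhere, and the functions are bounded in norm by $C\|\ell^{(n)}\|$, whose squares are uniformly integrable. Integration gives the third. ∎

**Lemma A.2.** *Assume (A). An equilibrium exists, and $z$, $t$, $|\sigma|$ and the class of $\ell\mapsto M(\ell)$ in $L^2(F)$ do not depend on its choice. Every limit point of $(M_n)$ is an equilibrium. Consequently $z_n\to z$ in $\mathbb B$, $t_n\to t$, and $M_n(\ell^{(n)})\to M(\ell^{(\infty)})$ in $L^2[0,1]$. If $\sigma=0$ or (R) holds, then $M$ is unique and $M_n\to M$.*

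*Proof. Existence.* For $\varepsilon\in(0,1)$ let $\chi_\varepsilon(y)=\max(1-y,\varepsilon)^{\alpha-1}$. Consider the map $G\mapsto t_G\,\chi_\varepsilon(Z[G])\,\nu$, where $t_G$ makes the total mass $1+\lambda$. By Lemma A.1, it sends the compact convex set
$$
\{G:\ |G|=1+\lambda,\ G\ge\varepsilon^{1-\alpha}\nu\}
$$
continuously into itself. The Schauder–Tychonoff theorem gives a fixed point $M_\varepsilon=t_\varepsilon\chi_\varepsilon(z_\varepsilon)\nu$, where $z_\varepsilon=Z[M_\varepsilon]$.

For $y\ge0$ we have $(1-y)\chi_\varepsilon(y)\le1\le\chi_\varepsilon(y)$. Hence $\lambda=M_\varepsilon(1-z_\varepsilon)\le t_\varepsilon\le1+\lambda$, and $M_\varepsilon\ge\lambda\nu$. Along a sequence $\varepsilon\to0$ we therefore have $M_\varepsilon\to M$, $t_\varepsilon\to t$, and $z_\varepsilon\to z=Z[M]$ uniformly.

On $\{z\ge1\}$ the densities of $M_\varepsilon$ tend to infinity, so this set is $\nu$-null by Fatou's lemma. The open set $\{z>1\}$ is thus empty. On the open set $\{z<1\}$ the densities converge locally uniformly to $t(1-z)^{\alpha-1}$. Hence (1.4) holds. The same limiting argument shows that every limit point of $(M_n)$ is an equilibrium.

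*Uniqueness.* Let $M$ and $M'$ be equilibria. Write $\|g\|_\alpha=\nu(g^\alpha)^{1/\alpha}$ for $\alpha>0$, and $\|g\|_0=\exp\nu(\log g)$. Jensen's inequality for the probability measure $(t/\lambda)(1-z)^\alpha\nu$ gives
$$
M(1-z')\ge t\,\nu\Big((1-z)^\alpha\,\frac{1-z'}{1-z}\Big)\ge\lambda\,\frac{\|1-z'\|_\alpha}{\|1-z\|_\alpha}.
$$
Adding the symmetric inequality yields $M(1-z')+M'(1-z)\ge2\lambda$. Equivalently,
$$
\int\Big(\frac{M(\ell)}{M'(\ell)}+\frac{M'(\ell)}{M(\ell)}\Big)dF=M(z')+M'(z)\le2 .
$$
Thus $M(\ell)=M'(\ell)$ for $F$-almost every $\ell$, and so $z=z'$. By (1.5), $t=t'$ and $|\sigma|=|\sigma'|$. Under (R), linear independence gives $\sigma=\sigma'$. The convergence statements follow from compactness and Lemma A.1. ∎

### A.2 Details on the proof of Lemma 2.2

*Part i).* Put $\kappa_0=\frac\lambda4\int_0^1s\,\rho(ds)$. Under both laws, $\tau\ge\lambda n/2$ with probability tending to one. Under both laws, given $\tau$, the process $\eta$ dominates a Poisson process with intensity $\tau\rho\otimes\nu$; under $\mathbb P_n$ this process is $\eta_0$.

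Let $H_i=\|\ell_i\|_\infty$, so that $\max_iH_i=O(\sqrt n)$ by (A). Recall that $\nu(\ell_i)=1$ and that $1-e^{-y}\ge(1-e^{-1})y$ on $[0,1]$. When $\tau\ge\lambda n/2$, it follows that
$$
E\big[e^{-\mu^1(\ell_i)/H_i}\mid\tau\big]\le e^{-2(1-e^{-1})\kappa_0n/H_i}.
$$
By Markov's inequality, the conditional probability that $\mu^1(\ell_i)<\kappa_0n$ is at most $e^{-\kappa_0n/(4H_i)}$. A union bound proves i).

*Part ii).* Fix $\varepsilon\in(0,1)$. By Lemmas A.1 and A.2, there is an open neighbourhood $\mathcal O$ of $M$ such that, for large $n$,
$$
\int\big(G(\ell)-M_n(\ell)\big)^2dF_n\le\varepsilon\quad\text{for all }G\in\mathcal O .
$$
Since $\psi(x/y)\le(x-y)^2/(xy)$, we have $R_n\le\varepsilon n/(\kappa_0\lambda)$ on $\mathcal E_n\cap\{\mu/n\in\mathcal O\}$.

Choose $S\ge1/\varepsilon$, and a finitely supported measure $\sum_ky_k\delta_{v_k}$ on $\{z=1\}$ of mass $|\sigma|\le1$, such that $M^S+\sum_ky_k\delta_{v_k}\in\mathcal O$. Choose small disjoint neighbourhoods $O_k\subset\{z>1-\varepsilon\}$ of the $v_k$.

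Under $\mathbb Q_n$ we have $\tau/n\to t$ and $\mu^S/n\to M^S$ in probability, and $\mathcal E_n$ holds with probability tending to one. Given $\tau$, the points with $s>S$ are independent of $\mu^S$. We require that they consist of exactly one point in each box $[ny_k,ny_k+1]\times O_k$.

We have $\Lambda_n(\{s>S\})\le(1+\lambda)\varepsilon$, and for large $n$ the $k$-th box has $\Lambda_n$-mass at least $e^{-3\varepsilon ny_k}$. When $\tau/n$ is close to $t$, the requirement therefore has conditional probability at least $e^{-C\varepsilon n}$, with $C$ independent of $\varepsilon$. If it is met and $\mu^S/n$ is close to $M^S$, then $\mu/n\in\mathcal O$. Hence $\mathbb E_{\mathbb Q_n}e^{-R_n}\ge e^{-C\varepsilon n}$ for large $n$. Since $R_n\ge0$, this proves ii). ∎

### A.3 Details on the proof of Lemma 2.4

The function $(s+s^2(1-z_n))e^{sz_n}$ has $\rho$-integral $(2-\alpha)(1-z_n)^{\alpha-1}$. By (2.7) and Scheffé's lemma,
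$$
\big(s+s^2(1-z_n)\big)e^{sz_n}\longrightarrow\big(s+s^2(1-z)\big)e^{sz}\quad\text{in }L^1(\rho\otimes\nu).\tag{A.1}
$$
In particular $\limsup_n\Lambda_n(s\mathbf 1_{\{s>S\}})\to0$ as $S\to\infty$. Together with the convergence of $\tau/n$ and $\mu^S/n$ from Section 2.3, this proves i).

For ii), fix $g\in\mathbb B$ and put $k_n=h-sg^{[n]}$. Let $k$ be its pointwise limit, which is $h-sg$ when $g$ vanishes at the $u_j$. Since $\Lambda_n(h)=t_n\rho(h)+\mathfrak m_n(c^h)$, we have
$$
L_n-\xi_n(g)=\frac{\eta(k_n)-(\tau/t_n)\Lambda_n(k_n)}{\sqrt n}+\frac{\tau/t_n-n}{\sqrt n}\Big(\mathfrak m_n(c^h)-M_n^\circ(g^{[n]})\Big).\tag{A.2}
$$
Moreover $k_n^2\le C(s+s^2(1-z_n))$. By (A.1) and generalized dominated convergence,
$$
n\Lambda_n\big(e^{iyk_n/\sqrt n}-1-iyk_n/\sqrt n\big)\longrightarrow-\tfrac12y^2\Lambda(k^2).
$$
Given $\tau$, the first term of (A.2) is thus asymptotically $\mathcal N(0,\Lambda(k^2))$. Also $(\tau/t_n-n)/\sqrt n$ converges in law to $\mathcal N(0,\alpha/\lambda)$. By linearity in $(h,g)$, the variable $L_n$ and any finite number of the $\xi_n(g)$ converge jointly to a centred Gaussian vector.

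Taking $h=0$ in (A.2) gives $\mathbb E_{\mathbb Q_n}\xi_n(g)^2\le C\|g\|^2$. Hence, for every simple map $e':[0,1]\to\mathbb B$,
$$
\mathbb E_{\mathbb Q_n}\|\xi_n(e_n)-\xi_n(e')\|_{\mathbb H}^2\le C\|e_n-e'\|^2_{L^2([0,1];\mathbb B)} .
$$
Approximating $e$ by simple maps proves the convergence in $\mathbb R\times\mathbb H$. Formula (2.8) follows from (A.2), because $\langle f,\xi_n(e_n)\rangle=\xi_n(\int_0^1fe_n)$.

For iii), given $\tau$, the masses of the points over $U_j$ have intensity
$$
\frac{\tau\,s^{-1-\alpha}I_n(s)}{\Gamma(1-\alpha)}\,ds,\qquad I_n(s)=\int_{U_j}e^{-s(1-z_n)}d\nu .
$$
We have $I_n(s)\le Cs^{-d/2}$. Since $z_n\to z$ in $C^2$ and $z_n(u_{j,n})=1$, Laplace's method gives
$$
s^{d/2}I_n(s)\to\frac{(2\pi)^{d/2}q(u_j)}{\sqrt{\det A_j}}\quad\text{as }n,s\to\infty .
$$
Rescale $s$ by $n^{1/\gamma}$. As $1<\gamma<2$, dominated convergence in the compensated characteristic exponent gives (1.12). The fluctuations of $\tau$ contribute only $O_p(n^{1/2-1/\gamma})$. The balls are disjoint, so the limits $\Xi_j$ are independent.

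Finally, the compensated contribution to $\Xi_{j,n}$ of the points with $s\le\log n$ has variance $O(n^{1-2/\gamma}\log n)$, which tends to zero. By (A.1), the contribution of the points with $s>\log n$ to the first term of (A.2) also has variance tending to zero. These two families of points are independent given $\tau$, and their conditional limit laws do not depend on $\tau$. This proves the joint convergence and the independence from $(L,\xi)$. ∎
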